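# A Polynomial Average-Case Bound for the LP Dual Active Set Algorithm from Every Dual Feasible Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's LP Dual Active Set Algorithm (LPDASA) is analyzed for standard form linear programs with $m\ge2$ equations and $n\ge m$ variables. Suppose that the columns of the matrix are independent and spherically symmetric. For every fixed right side, and every fixed cost vector with nonzero components, the expected number of iterations is $O(m^6n^4\log^3 n)$. This holds even when the worst dual feasible starting point is chosen after the matrix is drawn. A polynomial bound also holds for independent centered subgaussian entries with bounded densities, when the right side has an independent, uniformly random direction. In the worst case, the LPDASA needs exponentially many iterations.

**Keywords:** dual active set algorithm, linear programming, average-case analysis, random polyhedra, least squares

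## 1. Introduction

In [10, 11] Hager develops the LP Dual Active Set Algorithm (LPDASA) and shows that it terminates after finitely many iterations. A sparse implementation is given by Davis and Hager in [8]. The convergence proof rests on the fact that no active set occurs twice, so the bound it provides is exponential. Here we estimate the number of iterations for the problem

$$\min\ c^{\mathsf T}x\quad\text{subject to } Ax=b,\ \ x\ge0, \tag{1}$$

where $A$ is $m\times n$ with columns $a_1,\dots,a_n$.

For the simplex method, the corresponding question has two classical answers. The paper [12] of Klee and Minty gives an exponential example. Borgwardt [7] proves that the shadow vertex rule takes a polynomial expected number of steps when the $a_i$ are independent and spherically symmetric. Polynomial bounds in other models appear in [1, 17], and smoothed bounds in [4, 16].

All of these upper bounds concern parametric pivot rules with a specially prepared start. For such a rule, one can decide by inspecting a basis whether it lies on the path, and then sum the probability of this event over all bases. As discussed in [2], the lack of such a test has been an obstacle to the analysis of other rules. We know of no such test for the LPDASA, whose directions depend on the constraints met earlier.

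Our main result, Theorem 1, is a polynomial bound on the expected number of iterations of the unmodified LPDASA in a model that contains Borgwardt's. The maximum over all dual feasible starting points is taken *inside* the expectation, so the bound covers warm starts that depend on the data in any way. To our knowledge, no polynomial bound of this kind has been published for the LPDASA or for a simplex pivot rule. The degree of our polynomial is much higher than that of the shadow vertex bounds. Theorem 2 extends the result to a class of matrices without spherical symmetry, and Theorem 3 shows that no polynomial bound holds for all linear programs.

The proof uses the feature that separates the LPDASA from the simplex method: an iteration can release and activate many constraints. An iteration is confined to a face of the dual polyhedron, of dimension $d$ say, in which it activates $d$ constraints. We show that the expected number of $d$-dimensional faces that can occur is $n^{O(d)}$. We then show that an iteration makes little progress only if all $d$ constraints are nearly parallel to its first search direction or point away from it, although the iteration meets each of them. The probability of this event is the $d$-th power of a small number. The two estimates balance for every $d$.

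Three ingredients have precedents. The least squares residual is the measure of progress in the primal-dual method of Barnes, Chen, Gopalakrishnan, and Johnson [5]. The volume of a normal cone is compared with the volumes of its facets in [6]. A union bound over descriptions of an iteration, paid for by simultaneous unlikely events, is used for the $k$-means method in [3].

## 2. LP dual active set algorithm

The dual of (1) is to maximize $b^{\mathsf T}\lambda$ over $P=\{\lambda:A^{\mathsf T}\lambda\le c\}$. Let

$$F(\lambda)=\{i:a_i^{\mathsf T}\lambda=c_i\},$$

and let $A_S$ be the submatrix with column indices in $S$. Norms are Euclidean and projections are orthogonal. To *advance* from $\nu\in P$ along $p$ means to move to $\nu+tp$, with $t$ as large as possible subject to $\nu+tp\in P$. Each direction below satisfies $b^{\mathsf T}p=\|p\|^2>0$. Hence, if $t=\infty$, then (1) is infeasible and the algorithm stops.

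With lower bounds $0$, upper bounds $+\infty$, and a starting point $\lambda_0\in P$, the algorithm of [11, Section 3] takes the following form.

**LP Dual Active Set Algorithm**

- *Convergence test*: Let $z_k$ minimize $\|b-Ax\|$ over the $x\ge0$ supported in $F(\lambda_k)$, and put $r_k=b-Az_k$. If $r_k=0$, stop; $z_k$ solves (1).
- *Dual initialization*: Advance from $\lambda_k$ along $r_k$ to obtain $\nu_0$, and set $j=0$.
- *Dual subiteration*: Let $p$ be the projection of $b$ onto the null space of $A_{F(\nu_j)}^{\mathsf T}$.
- *Stopping criterion*: If $p=0$, put $\lambda_{k+1}=\nu_j$ and begin the next iteration. Otherwise, advance from $\nu_j$ along $p$ to obtain $\nu_{j+1}$, increment $j$, and repeat the subiteration.

Let $T(\lambda_0)$ be the number of iterations with $r_k\neq0$, and define

$$T^*=\max_{\lambda_0\in P}T(\lambda_0),$$

with $T^*=0$ if $P$ is empty. Iteration $k$ is *complete* if it produces $\lambda_{k+1}$. At most one of the iterations counted by $T(\lambda_0)$ is incomplete.

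*Remark 1.* The optimality conditions for $z_k$ state that $a_i^{\mathsf T}r_k\le0$ for $i\in F(\lambda_k)$, with equality on the support of $z_k$. Thus $r_k$ is the projection of $b$ onto the cone of feasible directions at $\lambda_k$, and every step has positive length. The iterates $\lambda_k$ do not change if $b$ is multiplied by a positive scalar.

*Remark 2.* The dual function of (1) equals $b^{\mathsf T}\lambda$ on $P$ and $-\infty$ elsewhere. An exact line search on this function therefore gives the same steps.

We need two definitions. For $S\subset J\subset\{1,\dots,n\}$, we call $S$ a *face set* for $J$ if some $\lambda$ satisfies $A_J^{\mathsf T}\lambda\le c_J$ and $A_S^{\mathsf T}\lambda=c_S$. A face set is *attracting* if the projection of $b$ onto the range of $A_S$ equals $A_Sx$ for some $x>0$; this condition is vacuous for $S=\emptyset$. When $J$ is not mentioned, it is $\{1,\dots,n\}$. Let $W(S)$ be the null space of $A_S^{\mathsf T}$, and let $r(S)$ be the projection of $b$ onto $W(S)$.

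Next, let $W$ be a subspace of dimension $d\ge1$, let $0\ne r\in W$, and let $v_1,\dots,v_d\in\mathbf R^m$. Denote by $p_l$ the projection of $r$ onto

$$W_l=\{w\in W:v_1^{\mathsf T}w=\dots=v_l^{\mathsf T}w=0\},$$

so that $p_0=r$. The sequence $v_1,\dots,v_d$ is *$\delta$-grazing* for $(W,r)$ if

$$\max_{0\le l<j}v_j^{\mathsf T}p_l\ge0\quad\text{and}\quad v_j^{\mathsf T}r\le\delta\|v_j\|\|r\|\qquad\text{for } 1\le j\le d. \tag{2}$$

We say that the data are in *general position* if any $m$ of the vectors $b,a_1,\dots,a_n$ are linearly independent and $|F(\lambda)|\le m$ for all $\lambda\in\mathbf R^m$.

**Lemma 1.** *Suppose that iteration $k$ is complete, and let $S$ be the support of $z_k$. Then $S$ is attracting, $r_k=r(S)$, and $\|r_{k+1}\|<\|r_k\|$. If the data are in general position and $0<\delta<1$, then $d=m-|S|\ge1$, and either*

$$\|r_{k+1}\|^2\le(1-\delta^2)\|r_k\|^2, \tag{3}$$

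*or some $d$ distinct columns with indices outside $S$ form a $\delta$-grazing sequence for $(W(S),r(S))$.*

**Proof:** By Remark 1, $A_S^{\mathsf T}r_k=0$. Hence $S$ is attracting, $r_k=r(S)$, and

$$S\subset F(\nu_0)\subset F(\nu_1)\subset\dots\subset F(\lambda_{k+1}).$$

Suppose that $i\in F(\lambda_{k+1})$ and $a_i^{\mathsf T}r_k>0$. Increasing component $i$ of $z_k$ by $a_i^{\mathsf T}r_k/\|a_i\|^2$ gives a vector that is feasible in the next convergence test. Therefore

$$\|r_{k+1}\|^2\le\|r_k\|^2-(a_i^{\mathsf T}r_k)^2/\|a_i\|^2. \tag{4}$$

An index that blocks the step to $\nu_0$ has these properties, so the residual strictly decreases.

Since the last projection in the subiteration vanishes, $b$ is spanned by the columns indexed by $F(\lambda_{k+1})$. In general position this set has exactly $m$ elements, and $d\ge1$ because $r_k\ne0$. List the $d$ columns outside $S$ as $v_1,\dots,v_d$, in the order of their first appearance in $F(\nu_0),F(\nu_1),\dots$, breaking ties arbitrarily.

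If $v_j$ appears in $F(\nu_0)$, then $v_j^{\mathsf T}p_0\ge0$, since $\lambda_k\in P$. If it first appears in $F(\nu_{t+1})$, then it blocks the step from $\nu_t$. The direction of that step is $p_l$ with $l=|F(\nu_t)\setminus S|<j$. Thus the first condition in (2) holds for every $j$. If the second fails for some $j$, then (4) gives (3). □

## 3. Random linear programs

In this section and the next, $n\ge m\ge2$. We consider the following assumptions.

- **(A1)** The vector $b$ and the pairs $(a_1,c_1),\dots,(a_n,c_n)$ are mutually independent, and $b/\|b\|$ is uniform on the unit sphere.
- **(A2)** With probability one, $|F(\lambda)|\le m$ for all $\lambda\in\mathbf R^m$.
- **(A3)** Each $a_i/\|a_i\|$ is uniform on the unit sphere.

The pairs need not be identically distributed, and $c_i$ may depend on $a_i$ in any way consistent with (A2). A fixed $b$ is treated in Corollary 1.

**Theorem 1.** *If (A1)–(A3) hold, then*

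$$\mathbf E\,T^*\le Cm^6n^4\log^3n,$$

*where $C$ is an absolute constant. Moreover, for $0<\delta\le1/2$, with probability at least $1-2000\,m^3n^2\delta\log(1/\delta)$, every complete iteration from every $\lambda_0\in P$ satisfies (3).*

We deduce Theorem 1 from Lemmas 2–4. By Remark 1, we may take $b$ to be a standard Gaussian vector, and we do so in these lemmas. Lemmas 2 and 4 assume (A1) and almost sure general position, but not (A3).

Let $N_d(J)$ be the expected number of attracting sets for $J$ with $m-d$ elements, and put $N_d=\max_JN_d(J)$.

**Lemma 2.** *Suppose that $0<\eta\le1$ and*

$$\Pr\{|w^{\mathsf T}a_i|<\eta\|a_i\|\}\le\frac1{2n} \tag{5}$$

*for every $i$ and every unit vector $w$. Then $N_d\le K^d$ for $0\le d\le m$, where $K=10m^{3/2}/\eta$.*

**Proof:** An attracting set for $J$ with $m$ elements determines the unique maximizer of $b^{\mathsf T}\lambda$ subject to $A_J^{\mathsf T}\lambda\le c_J$. By general position there is at most one such set, so $N_0\le1$.

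Let $\omega(S)$ be the standard Gaussian measure, within the range of $A_S$, of the cone $C_S=\{A_Sx:x>0\}$, with $\omega(\emptyset)=1$. Integrating over $b$ gives

$$N_d(J)=\mathbf E\sum_S\omega(S), \tag{6}$$

where the sum is over the face sets for $J$ with $m-d$ elements.

We first compare $\omega(S)$ with $\omega(S\cup\{i\})$ when $|S|<m$ and $i\notin S$. Put $u=a_i/\|a_i\|$, and let $h(i,S)$ be the distance from $u$ to the range of $A_S$. The map $(y,t)\mapsto y+tu$ takes $C_S\times(0,\infty)$ onto $C_{S\cup\{i\}}$ with Jacobian $h(i,S)$. We have $\|y+tu\|\le\|y\|+t$, and the standard lower bound for Mills' ratio gives

$$\int_0^\infty e^{-t\|y\|-t^2/2}\,dt\ge\frac1{1+\|y\|}.$$

The length of a standard Gaussian vector in the range of $A_S$ is independent of its direction and has mean at most $\sqrt m$. By Jensen's inequality,

$$\omega(S\cup\{i\})\ge\frac{h(i,S)\,\omega(S)}{\sqrt{2\pi}\,(1+\sqrt m)}\ge\frac{h(i,S)\,\omega(S)}{5\sqrt m}. \tag{7}$$

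Now let $d\ge1$. If $|J|\le m-d$, then $N_d(J)\le1$. Otherwise, each $S$ in (6) extends to a face set $S\cup\{i\}$ for $J$. To see this, take $j\in J\setminus S$, choose $p\in W(S)$ with $a_j^{\mathsf T}p>0$, and move from a point of the face along $p$ until a constraint in $J\setminus S$ is active. We divide the terms of (6) into two classes.

*Case 1 ($h(i,S)\ge\eta$ for all $i\in J\setminus S$).* We apply (7) to an extension of $S$. A given face set is an extension of at most $m$ sets, so these terms contribute at most $(5m^{3/2}/\eta)N_{d-1}=KN_{d-1}/2$.

*Case 2 ($h(i,S)<\eta$ for some $i\in J\setminus S$).* The set $S$ is also a face set for $J\setminus\{i\}$. This event and $A_S$ are jointly independent of $a_i$. Applying (5) with a unit vector $w\in W(S)$, we find that these terms contribute at most

$$\sum_{i\in J}\frac{N_d(J\setminus\{i\})}{2n}\le\frac{N_d}2.$$

Choosing $J$ to attain the finite maximum $N_d$ gives $N_d\le\max\{1,KN_{d-1}\}$. The lemma follows by induction. □

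The second condition in (2) is one-sided, and by itself it is not unlikely. Moreover, once $p_l$ has turned away from $r$, the two conditions are easily satisfied together. The next lemma shows that this gain is offset by the improbability of the turn.

**Lemma 3.** *Fix a subspace $W$ of dimension $d\ge1$ and $0\ne r\in W$. If $v_1,\dots,v_d$ are independent with uniformly distributed directions, and $0<\delta\le1/2$, then they are $\delta$-grazing with probability at most $(50\,m\delta\log(1/\delta))^d$.*

**Proof:** The event depends only on directions, and its probability is the same for every nonzero $r\in W$. We may therefore take the $v_j$ standard Gaussian in $\mathbf R^m$ and $r$ standard Gaussian in $W$, all independent. By Markov's inequality, each of these $d+1$ vectors has length at most $\sqrt{2m}$ with probability at least $1/2$. Since lengths are independent of directions, the probability we seek is at most $2^{d+1}\Pr(\mathcal E)$, where $\mathcal E$ is the event

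$$\|r\|\le\sqrt{2m},\qquad\max_{l<j}v_j^{\mathsf T}p_l\ge0,\qquad v_j^{\mathsf T}r\le\epsilon\quad(1\le j\le d),$$

and $\epsilon=2m\delta$.

Apply the Gram–Schmidt process to the projections $g_j$ of the $v_j$ onto $W$. This gives an orthonormal basis $q_1,\dots,q_d$ of $W$ with

$$g_j=h_jq_j+\sum_{i<j}\gamma_{ij}q_i,\qquad r=\sum_i\rho_iq_i.$$

By rotational invariance, all the coefficients are independent, the $\gamma_{ij}$ and $\rho_i$ are standard normal, and $h_j^2$ is chi-square with $d-j+1$ degrees of freedom. Since $p_l=\sum_{i>l}\rho_iq_i$, we have

$$v_j^{\mathsf T}p_l=h_j\rho_j+\sum_{l<i<j}\gamma_{ij}\rho_i\qquad(l<j).$$

Let $M_j$ be the largest absolute value of the last sum over $0\le l<j$. On $\mathcal E$ we have $-M_j\le h_j\rho_j\le\epsilon+M_j$, and hence

$$h_j|\rho_j|\le\epsilon+M_j\qquad(1\le j\le d). \tag{8}$$

Condition on $\rho$. The $d$ events in (8) are then independent. Define

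$$e_j^2=\sum_{i\le j}\rho_i^2,\qquad s_j=\sqrt{\epsilon^2+e_j^2},\qquad\tau_j=\rho_j/s_{j-1},\qquad Y_j=M_j/e_{j-1},$$

with $e_0=0$ and $Y_1=0$. Lévy's maximal inequality for sums of independent symmetric variables, together with the Gaussian tail bound, gives $\Pr\{Y_j\ge t\}\le2\exp(-t^2/2)$ for $t\ge0$. By the Cauchy–Schwarz inequality, $\epsilon+M_j\le s_{j-1}(1+Y_j^2)^{1/2}$. Thus the $j$-th event in (8) implies $Y_j^2\ge h_j^2\tau_j^2-1$. Since $Y_j$ and $h_j$ are independent, its conditional probability is at most

$$2\sqrt e\;\mathbf E\exp(-h_j^2\tau_j^2/2)=2\sqrt e\,(1+\tau_j^2)^{-(d-j+1)/2}. \tag{9}$$

We integrate over $\rho$ by changing variables to $\tau$. The change is triangular and bijective, and $s_j=s_{j-1}(1+\tau_j^2)^{1/2}$. Its Jacobian is

$$\prod_{j=1}^ds_{j-1}=\epsilon^d\prod_{j=1}^d(1+\tau_j^2)^{(d-j)/2}. \tag{10}$$

For each $j$, the exponents in (9) and (10) add up to $-1/2$. The density of $\rho$ is at most $(2\pi)^{-d/2}$, and on $\mathcal E$ we have $|\tau_j|\le\sqrt{2m}/\epsilon\le1/(2\delta)$. Consequently,

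$$\Pr(\mathcal E)\le\left(\frac{2\sqrt e\,\epsilon}{\sqrt{2\pi}}\int_{-1/(2\delta)}^{1/(2\delta)}\frac{d\tau}{\sqrt{1+\tau^2}}\right)^d\le\big(11\,m\delta\log(1/\delta)\big)^d,$$

since the integral is at most $2\log(1+1/\delta)\le4\log(1/\delta)$. Multiplying by $2^{d+1}\le4^d$ completes the proof. □

**Lemma 4.** *Assume (5), and let $0<\delta<1$. Suppose that for every $d\ge1$, every fixed $(W,r)$ with $\dim W=d$, and every list of $d$ distinct indices, the corresponding columns are $\delta$-grazing with probability at most $\xi^d$. If $\theta=nK\xi\le1/2$, then*

$$\mathbf E\,T^*\le4+\delta^{-2}\log(1+4mK^2).$$

*Moreover, with probability at least $1-2\theta$, every complete iteration from every $\lambda_0\in P$ satisfies (3).*

**Proof:** Let $X$ be the number of attracting sets $S$ with $|S|<m$ that admit a grazing sequence as in Lemma 1. Fix $S$ with $m-d$ elements and an ordered list $I$ of $d$ distinct indices outside $S$. Let $J$ be the complement of $I$. If $S$ is attracting, then it is attracting for $J$, because deleting constraints preserves face sets. This last event, $W(S)$, and $r(S)$ are determined by $b$ and the pairs indexed by $J$. They are therefore independent of the columns indexed by $I$. Summing over $S$ and $I$ and using Lemma 2, we obtain

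$$\mathbf E X\le\sum_{d\ge1}n^dN_d\,\xi^d\le\sum_{d\ge1}\theta^d\le2\theta\le1.$$

The second assertion now follows from Lemma 1 and Markov's inequality.

Let $X'$ be the number of attracting sets with $|S|<m$ and $\|r(S)\|\le1/(2K)$. Given $A$ and $c$, the vector $r(S)$ is standard Gaussian in $W(S)$, and it is independent of the event that $S$ is attracting. A standard Gaussian vector in dimension $d$ has length at most $t$ with probability at most $t^d$. Hence

$$\mathbf EX'\le\sum_{d\ge1}K^d(2K)^{-d}\le1.$$

Now consider the run from any $\lambda_0\in P$. Since the residuals strictly decrease, the supports of the $z_k$ are distinct. Apart from at most $X+X'$ exceptions, each complete iteration satisfies both (3) and $\|r_k\|>1/(2K)$. If there are $G\ge1$ such iterations, then at the last of them

$$(2K)^{-2}<\|r_k\|^2\le(1-\delta^2)^{G-1}\|b\|^2.$$

Allowing for one incomplete iteration, we conclude that

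$$T(\lambda_0)\le2+X+X'+\delta^{-2}\log(1+4K^2\|b\|^2).$$

The right side does not depend on $\lambda_0$. Taking expectations and using Jensen's inequality gives the result. □

**Proof of Theorem 1:** By (A1)–(A3), the data are almost surely in general position. A coordinate of a uniform unit vector in $\mathbf R^m$ lies in $(-\eta,\eta)$ with probability at most $\eta\sqrt m$. Thus (5) holds with $\eta=1/(2n\sqrt m)$, and $K=20m^2n$. By Lemma 3, we can take

$$\theta=1000\,m^3n^2\delta\log(1/\delta)$$

in Lemma 4. This proves the probability estimate, which is vacuous when $\theta>1/2$. For the expectation, take $\delta=c_0/(m^3n^2\log n)$, where the absolute constant $c_0>0$ is small enough that $\theta\le1/2$. □

**Corollary 1.** *Let the columns of $A$ be independent, spherically symmetric, and almost surely nonzero. For every fixed $b$, and every fixed $c$ with nonzero components, $\mathbf E\,T^*\le Cm^6n^4\log^3n$. Moreover, at most $n-m$ preliminary runs, each satisfying the same bound, either produce a point of $P$ or show that $P$ is empty.*

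**Proof:** Almost surely, any $m$ of the equations $a_i^{\mathsf T}\lambda=c_i$ determine a unique nonzero $\lambda$. An independent column satisfies its equation at this point with probability zero, so (A2) holds. The case $b=0$ is trivial. Otherwise, let $Q$ be an independent, uniformly distributed orthogonal matrix. Replacing $(A,b)$ by $(QA,Qb)$ does not change $T^*$. Since $QA$ has the distribution of $A$ and is independent of $Q$, Theorem 1 applies.

To find a feasible point, first solve the equations with indices $1,\dots,m$. Given a point satisfying the first $j-1$ constraints, run the LPDASA on these constraints with right side $-a_j$, which is independent of them. The run minimizes $a_j^{\mathsf T}\lambda$, or finds a feasible ray on which it tends to $-\infty$. In either case, we obtain a point satisfying the first $j$ constraints or learn that there is none. □

Borgwardt's model corresponds to $c=(1,\dots,1)^{\mathsf T}$, where $\lambda_0=0$ is feasible.

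*Remark 3.* An iteration includes a nonnegative least squares problem. The following variant avoids solving it exactly. Start with $z_0=0$. At iteration $k$, stop if $r_k=0$, and otherwise let the working set $F$ be the support of $z_k$. While the projection $p$ of $b$ onto the null space of $A_F^{\mathsf T}$ is nonzero, advance along $p$, allowing a step of length zero, and add one blocking index to $F$. The final point is $\lambda_{k+1}$.

Next, choose $i\in F$ to maximize $a_i^{\mathsf T}r_k/\|a_i\|$, and increase component $i$ of $z_k$ as in the proof of (4). As in the inner loop of Lawson and Hanson [13], move this vector toward the least squares solution on its support, deleting an index whenever a component reaches zero. The residual does not increase, and after at most $m$ deletions we reach a vector $z_{k+1}\ge0$ that is the least squares solution on its own support.

The proof of Lemma 1 applies with the working set in place of $F(\nu_j)$, so Theorem 1 holds for this variant. Each iteration uses $O(m)$ ratio tests and rank one updates, or $O(m^2n)$ operations. Under (A1)–(A3), its expected total number of arithmetic operations from the worst dual feasible start is therefore $O(m^8n^5\log^3n)$.

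## 4. Matrices with independent entries

Spherical symmetry of the columns was used only to obtain general position, (5), and Lemma 3. It can be replaced by assumptions that include, for example, entries uniform on $[-1,1]$.

**Theorem 2.** *Suppose that the entries of $A$ are independent, have mean zero, have densities bounded by $L$, and satisfy $\mathbf E\exp(A_{ij}^2/L^2)\le2$. Let $c$ be fixed with nonzero components, and let $b$ be independent of $A$ with uniformly distributed direction. Then $\mathbf E\,T^*\le n^{C(L)}$, where $C(L)$ depends only on $L$.*

**Proof:** Assumption (A1) holds, and the data are almost surely in general position since the columns have densities. There is a constant $\kappa=\kappa(L)\ge1$ such that each column $a$ satisfies

$$\mathbf E\exp\big((w^{\mathsf T}a)^2/\kappa^2\big)\le2,\qquad\Pr\{\|\Pi a\|\le t\sqrt D\}\le(\kappa t)^D \tag{11}$$

whenever $\|w\|\le1$, $t>0$, and $\Pi$ is a projection of rank $D\ge1$. The first estimate is [18, Proposition 2.6.1]. The second follows from the theorem of [15] that $\Pi a$ has density at most $(C_1L)^D$, with $C_1$ absolute. By (11),

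$$\Pr\{|w^{\mathsf T}a|<\eta\|a\|\}\le\Pr\{|w^{\mathsf T}a|\le\sqrt\eta\}+\Pr\{\|a\|^2>1/\eta\}\le\kappa\sqrt\eta+m\kappa^2\eta$$

for unit $w$. Thus (5) holds with $1/\eta$ equal to a power of $n$ that depends only on $L$.

It remains to replace Lemma 3. Let $v_1,\dots,v_d$ be distinct columns, normalize $\|r\|=1$, and suppose that $\epsilon=\delta\sqrt m<1$. We use (2) only for $j\le q=\lceil d/2\rceil$. For each such $j$, fix an index $l(j)<j$ at which $v_j^{\mathsf T}p_{l(j)}\ge0$ is required. There are at most $m^d$ ways to make these choices.

Put $s_j^2=\epsilon^2+\|r-p_j\|^2$. Let $h_j$ be the length of the projection of $v_j$ onto $W_{j-1}$, whose dimension is $D_j=d-j+1\ge d/2$. Define

$$Y_j=\max\left\{\frac{\|v_j\|}{\sqrt m},\ \frac{|v_j^{\mathsf T}(r-p_{l(j)})|}{s_{j-1}},\ \frac{|v_j^{\mathsf T}(r-p_{j-1})|}{s_{j-1}}\right\},\qquad U_j=\max\left\{1,\frac{\sqrt{D_j}}{\kappa h_j}\right\}.$$

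Given $v_1,\dots,v_{j-1}$, the estimates (11) imply

$$\mathbf E\exp(Y_j^2/\kappa^2)\le6,\qquad\mathbf E\,U_j^{D_j/2}\le2. \tag{12}$$

For the first bound, we use convexity of the exponential to handle $\|v_j\|^2/m$. For the second, we use $\Pr\{U_j>u\}\le u^{-D_j}$ for $u\ge1$.

On the grazing event with the chosen $l(j)$, we have $|v_j^{\mathsf T}r|\le s_{j-1}Y_j$, and hence $|v_j^{\mathsf T}p_{j-1}|\le2s_{j-1}Y_j$. Therefore

$$s_j^2=s_{j-1}^2+(v_j^{\mathsf T}p_{j-1})^2/h_j^2\le s_{j-1}^2Z_j,\qquad Z_j=1+4Y_j^2/h_j^2.$$

Observe that $Z_j\le U_j^2\exp(8\kappa^2Y_j^2/d)$. Put $\alpha=1/(16\kappa^4)$. By (12) and the Cauchy–Schwarz inequality, the conditional expectation of $Z_j^{\alpha d}$ is at most $\sqrt{12}<4$.

*Case 1 ($s_q^2>\epsilon$).* Here $Z_1\cdots Z_q>1/\epsilon$. By Markov's inequality, this has probability at most $(4\epsilon^\alpha)^d$.

*Case 2 ($s_q^2\le\epsilon$).* Here $|v_j^{\mathsf T}r|\le\sqrt\epsilon\,Y_j$ for all $j\le q$. Given the preceding columns, each of these events has probability at most

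$$\Pr\{|v_j^{\mathsf T}r|\le\epsilon^{1/4}\}+\Pr\{Y_j\ge\epsilon^{-1/4}\}\le7\kappa^2\epsilon^{1/4}.$$

This case has probability at most $(7\kappa^2\epsilon^{1/8})^d$.

Summing over both cases and all choices of $l(j)$, we can take $\xi=11\kappa^2m(\delta\sqrt m)^\alpha$ in Lemma 4. The condition $nK\xi\le1/2$ holds when $1/\delta$ is a sufficiently large power of $n$, depending only on $L$. □

*Remark 4.* Theorems 1 and 2 do not cover finite upper bounds on $x$, or small random perturbations of an arbitrary matrix as in [16]. We leave both cases open.

## 5. An exponential example

We finish by showing that some assumption on the data is needed. The example is a deformed cube in the tradition of [12]. Related constructions are known for the steepest edge rule [9] and the gravitational method [14]. For the LPDASA, we must also prevent the subiteration from cutting across the cube. Let $\mathbf 1$ denote a vector of ones.

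**Theorem 3.** *For every odd $m$, there is a solvable instance of (1) with $n=2m$ and $b=\mathbf 1$ for which $0\in P$ and $T(0)\ge2^{(m-1)/2}$. The entries of $A$ are integers of magnitude at most $4m$, and those of $c$ are integers with $O(m\log(m+1))$ bits.*

**Proof:** Put $f(\lambda)=\mathbf 1^{\mathsf T}\lambda$. We construct by induction a polytope $P$ in the nonnegative orthant of $\mathbf R^m$, containing $0$, and an integer $M$ with $f\le M$ on $P$. We also require that every nonzero residual in the run from $0$ satisfy $\|r_k\|^{-2}\le4m$. For $m=1$, take $P=[0,1]$ and $M=1$, so that $T(0)=1$.

Given $P$, put $\Gamma=4m$ and $H=(\Gamma+2)M+1$. Let $P'$ consist of the points $(\lambda,y,w)$ with $\lambda\in P$ and

$$\Gamma f(\lambda)\le y\le H-2f(\lambda),\qquad6(f(\lambda)+y)\le w\le6H+1+2f(\lambda). \tag{13}$$

Throughout $P'$, each lower bound in (13) is strictly below the corresponding upper bound. Also, $P'$ contains $0$, lies in the nonnegative orthant, and has objective value at most $M'=8H$. We show that the run on $P'$ reproduces the run on $P$, returns $\lambda$ to $0$, and then reproduces the run again.

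Suppose that $y$ and $w$ are each held at a bound. Directions then have the form $(p,\alpha f(p),\beta f(p))$, with $\alpha$ and $\beta$ determined by the bounds. Put $\gamma=1+\alpha+\beta$, which is nonzero in the cases below. Let $\mathcal C$ be either the cone of feasible directions of $P$ at $\lambda$, or the null space of the constraints of $P$ active at $\lambda$. To project $\mathbf 1$ onto the directions with $p\in\mathcal C$, we minimize

$$\tfrac12\|p\|^2+\tfrac12(\alpha^2+\beta^2)f(p)^2-\gamma f(p)$$

over $\mathcal C$. The optimality condition is that $p$ be the projection of $\sigma\mathbf 1$ onto $\mathcal C$, where $\sigma=\gamma-(\alpha^2+\beta^2)f(p)$. Let $\bar p$ be the projection of $\operatorname{sign}(\gamma)\mathbf 1$ onto $\mathcal C$, and put $\rho=\|\bar p\|^2=\operatorname{sign}(\gamma)f(\bar p)$. The solution is

$$p=|\sigma|\bar p,\qquad\sigma=\frac{\gamma}{1+(\alpha^2+\beta^2)\rho}. \tag{14}$$

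Hence the subiterations on this face of $P'$ reproduce those on $P$ for the objective $\operatorname{sign}(\gamma)f$.

The same holds for the convergence test, provided that the multipliers of the two active bounds are nonnegative. These multipliers are determined by the last two components of $\mathbf 1-(p,\alpha f(p),\beta f(p))$. For $\rho>0$, put $\Delta=\rho^{-1}+\alpha^2+\beta^2$, so that $f(p)=\gamma/\Delta$. Direct substitution gives the following values.

| Phase | Bounds on $y,w$ | $(\alpha,\beta,\gamma)$ | Multiplier for $y$ | Multiplier for $w$ |
|---|---|---|---|---|
| 1 | lower, lower | $(\Gamma,\,6+6\Gamma,\,7+7\Gamma)$ | $7(\Gamma-\rho^{-1})/\Delta$ | $(6(1+\Gamma)^2-\Gamma^2-\rho^{-1})/\Delta$ |
| 2 | upper, lower | $(-2,-6,-7)$ | $7(2+\rho^{-1})/\Delta$ | $(2-\rho^{-1})/\Delta$ |
| 3 | upper, upper | $(-2,2,1)$ | $1+2/\Delta$ | $1-2/\Delta$ |

*Phase 1.* At the origin, both lower bounds are active. By induction, $\rho^{-1}\le\Gamma$, so the multipliers are nonnegative. The algorithm reproduces the run on $P$ and reaches a maximizer $\lambda^*$ of $f$. The next residual is $r=(0,7/37,42/37)$. Indeed, $r$ is a feasible direction, and

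$$\mathbf 1-r=\tfrac5{37}(6\cdot\mathbf 1,6,-1)+\tfrac7{37}(\mathbf 1,0,0)$$

is orthogonal to $r$ and lies in the normal cone. The step along $r$ takes $y$ to its upper bound. The subiteration stops at once by (14), since $\mathbf 1$ is spanned by the normals active at $\lambda^*$.

*Phase 2.* Now $\gamma<0$. At any nonzero $\lambda\in P$, the direction $-\lambda$ is feasible, and so $\sqrt\rho\ge f(\lambda)/\|\lambda\|\ge1$. The multipliers are again nonnegative. The algorithm follows the LPDASA for $-f$ on $P$, which terminates by Lemma 1 at the unique minimizer $\lambda=0$ of $f$. The next residual is $r=(0,0,1)$, since

$$\mathbf 1-r=(2\cdot\mathbf 1,1,0)+(-\mathbf 1,0,0)$$

is orthogonal to $r$ and lies in the normal cone. This step takes $w$ to its upper bound, and again the subiteration stops at once.

*Phase 3.* Here $\gamma>0$ and $\Delta>8$, so the algorithm reproduces the run on $P$ a second time. At its end the residual vanishes, because

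$$\mathbf 1=(\mathbf 1,0,0)+(2\cdot\mathbf 1,1,0)+(-2\cdot\mathbf 1,0,1).$$

Thus the number of iterations at least doubles. Before Phase 3, the last component of every residual is at least $1$. In Phase 3, each nonzero residual satisfies

$$\|r_k\|^{-2}=\Delta=\rho^{-1}+8\le4(m+2).$$

This completes the induction. The bounds on the data follow from (13) and $M'=8H$. □
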